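# Exact and efficient inference under unknown balanced pleiotropy in two-sample summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization often relies on many weak instruments, some of which affect the outcome directly. The debiased inverse-variance weighted (dIVW) estimator and its modification (mdIVW) allow for both features. However, their confidence intervals are approximate, and are recommended only when the effective sample size exceeds 20 and 10, respectively. In this paper, we show that this requirement can be removed at no first-order cost. We construct a randomized statistic that is exactly standard normal at the true causal effect, for any number and strength of instruments and any independent symmetric pleiotropic effects with unknown distributions. With $p$ instruments of comparable strength, it differs from the studentized dIVW statistic by $p^{-1/2}$ up to logarithms, and this exponent is optimal. We further construct exact pivots that attain the semiparametric efficiency bound, both for normal pleiotropy with unknown variance and, when the genetic effects are unimodal, for symmetric pleiotropy of unknown form. In the symmetric model, no exact test has greater local power even without unimodality.

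## 1 Introduction

Whether an exposure causes a disease can seldom be settled by experiment, and observational associations are open to confounding. Mendelian randomization (MR) approaches the question by treating single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). A valid IV is associated with the exposure, is unrelated to confounders, and has no other route to the outcome. In practice most SNPs are weak IVs, and many act on the outcome directly, which is called horizontal pleiotropy.

Suppose two independent studies report associations of $p$ independent SNPs with the exposure and the outcome:

$$\hat\gamma_j=\gamma_j+\sigma_{Xj}\varepsilon_j,\qquad \hat\Gamma_j=\beta_0\gamma_j+\alpha_j+\sigma_{Yj}\varepsilon_j'.$$

Here $\beta_0$ is the causal effect and $\alpha_j$ is the pleiotropic effect. We use the following assumptions.

**Assumption 1.** The $\varepsilon_j$ and $\varepsilon_j'$ are independent $N(0,1)$ variables, independent of the $\alpha_j$. The standard errors (SEs) $\sigma_{Xj},\sigma_{Yj}>0$ are known, and the $\gamma_j$ are arbitrary unknown constants.

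**Assumption 2.** The $\alpha_j$ are independent and follow one of two models.

- *Model N:* $\alpha_j\sim N(0,\tau_0^2)$, with $\tau_0\ge0$ unknown.
- *Model S:* each $\alpha_j$ is symmetric about zero, with an unknown law that may depend on $j$.

Model N is the usual model of balanced pleiotropy [1–3]. Model S contains it and requires no moments.

Write $k_j=\gamma_j^2/\sigma_{Xj}^2$ and $\kappa=p^{-1}\sum_jk_j$. The effective sample size is $\psi=\kappa\sqrt p$. The dIVW estimator of Ye et al. [2] is $\hat\theta_1/\hat\theta_2$, where

$$\hat\theta_1=\sum_j\sigma_{Yj}^{-2}\hat\gamma_j\hat\Gamma_j,\qquad \hat\theta_2=\sum_j\sigma_{Yj}^{-2}(\hat\gamma_j^2-\sigma_{Xj}^2).$$

Its normal approximation is recommended for $\psi>20$. Su et al. [1] subtracted an estimate of its leading bias, and their simulations support the resulting mdIVW estimator for $\psi>10$. Yet their application to coronary artery disease has $\hat\psi=5.05$. Further bias corrections cannot remove the threshold, because an interval that is always bounded has worst-case coverage zero [4].

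Without pleiotropy, exact tests follow by conditioning on a sufficient statistic for $\gamma_j$ [5,6]. In Model N, that statistic depends on the unknown $\tau_0$ whenever $\beta_0\ne0$. Existing methods therefore plug in an estimate [7], use the bootstrap [8], or appeal to a many-instrument limit [9]. Efficient estimation in related errors-in-variables models [10] and empirical Bayes weighting in MR [11] are also asymptotic. To our knowledge, no procedure was known to be both exact and efficient in either model.

In this paper, we give such procedures. Theorem 1 provides an exactly normal pivot at every value of $\psi$. Theorem 2 shows that it reproduces mdIVW inference when many IVs make that inference reliable. Theorem 3 shows that exact pivots attain the semiparametric efficiency bound, which the mdIVW estimator generally misses.

Several ingredients come from earlier work:

- Adding and subtracting artificial noise and then averaging it out is used by Andrews and Armstrong [12], and a related device by Ma et al. [13].
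- At a single critical value, our recursion is a fixed-horizon betting scheme [14,15]. Martinez-Taboada and Ramdas [16] obtain Gaussian efficiency for a bounded mean by such a scheme.
- Unbiased estimation of analytic functions of a normal mean is developed by Stefanski [17], and efficiency through a growing list of moment conditions by Newey [18].

Our additions are the inversion of the recursion into one normal pivot with a nearly optimal error bound, and the proof that bounded, exactly unbiased estimating functions carry all the information about $\beta_0$.

## 2 Method

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_\delta=\Phi^{-1}(1-\delta)$ and $[x]_c=\max\{-c,\min(x,c)\}$.

### 2.1 The exact pivot

Fix a candidate value $b$. For artificial noise $W\sim N(0,1)$, define

$$q_j(W)=\sigma_{Yj}^{-2}(\hat\gamma_j+\sigma_{Xj}W)\{\hat\Gamma_j-b(\hat\gamma_j-\sigma_{Xj}W)\}.$$

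The two factors are independent, and the second is symmetric when $b=\beta_0$. One draw of $W$ per SNP would thus give an exact sign-flip test, but it would inflate the variance at first order. Averaging over $W$ removes the extra variance, although it also destroys the symmetry. The averages $d_j=E_Wq_j(W)$ give the studentized dIVW statistic

$$T(b)=\frac{\sum_jd_j}{(\sum_jd_j^2)^{1/2}}=\frac{\hat\theta_1-b\hat\theta_2}{(\sum_jd_j^2)^{1/2}}.$$

We replace the addition in $T(b)$ by an operation that preserves normality. Let $L=\max(1,\log p)$ and

$$J(y)=\begin{cases}\phi(y),&|y|\le L,\\ \phi(L)\,\Phi(-|y|)/\Phi(-L),&|y|>L.\end{cases}$$

For $|\eta|\le1/(4L)$, let $A_\eta(z)$ be the unique solution $y$ of

$$\Phi(y)-\eta J(y)=\Phi(z).\tag{1}$$

To second order, $A_\eta(z)=e^{-\eta^2/2}z+\eta$. Given an integer $n\ge1$, the pivot is computed as follows.

1. Relabel the SNPs in uniformly random order, and draw an independent $\zeta\sim N(0,1)$.
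2. For $n<k\le p-n$, set
$$R_k^2=\frac{p-k+1}{k-1}\sum_{j<k}d_j^2,\qquad \eta_k=E_W\big[q_k(W)/R_k\big]_{1/(4L)}.\tag{2}$$
Set $\eta_k=0$ for other $k$, or if $R_k=0$.
3. Return $Z(b)=A_{\eta_1}\circ\cdots\circ A_{\eta_p}(\zeta)$.

Each $\eta_k$ is the normal expectation of a truncated quadratic, so it has a closed form.

**Theorem 1.** *Suppose Assumption 1 and Model S hold. For all $p$, $n$ and $\gamma_1,\dots,\gamma_p$:*

*(a) $Z(\beta_0)\sim N(0,1)$. Hence $\{b:|Z(b)|\le z_{\delta/2}\}$ has coverage exactly $1-\delta$.*

*(b) $Z(b)$ is stochastically at least $N(0,1)$ if $b<\beta_0$, and at most $N(0,1)$ if $b>\beta_0$. Hence the one-sided tests are unbiased.*

The proof is given in Appendix A.

### 2.2 Comparison with the mdIVW estimator

The next result holds for fixed data and assumes no model. We measure the dominance of a single SNP by

$$\Lambda=\max_j\sup_w\frac{q_j(w)^2}{(1+w^2)^2}\Big/\Big(p^{-1}\sum_jd_j^2\Big).$$

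**Theorem 2.** *There are absolute constants $C$ and $p_0$ with the following property. If $p\ge p_0$ and $\Lambda L^5\le n\le p/L^2$, then with probability at least $1-1/p$ over the ordering and $\zeta$,*

$$\big|[Z(b)]_{\sqrt L}-[T(b)]_{\sqrt L}\big|\le C\sqrt{nL/p}.\tag{3}$$

Let $\theta_2=E\hat\theta_2$. The common asymptotic variance of the dIVW and mdIVW estimators is $V=\theta_2^{-2}\sum_j\operatorname{Var}d_j(\beta_0)$.

**Corollary 1.** *Suppose Assumption 1 and Model N hold, $\beta_0$ is fixed, $\tau_0/\sigma_{Yj}$ is bounded, and $\sigma_{Xj}/\sigma_{Yj}$ is bounded away from zero and infinity. Let $p\to\infty$ and $\psi\to\infty$, with $\max_jk_j=O\{p^a(1+\kappa)\}$ for some $0\le a<1/2$. Take $n=\lfloor p/L^2\rfloor$. Then for every nonrandom sequence $b$ and every fixed $c$,*

$$[Z(b)]_c-\big[(\hat\beta_{\rm mdIVW}-b)/\sqrt V\big]_c\xrightarrow{P}0.$$

Both proofs are given in Appendix B. When $a=0$, they show that $\Lambda=O(L^2)$ with probability $1-O(1/p)$. The choice $n=\lceil L^8\rceil$ then gives an error $O(p^{-1/2}L^{9/2})$ in (3).

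This power of $p$ is optimal. In Model N with identically distributed SNPs and $\beta_0\ne0$, the $d_j(\beta_0)$ have a density and a nonzero third moment. By the Edgeworth expansion, $P\{T(\beta_0)\le0\}-1/2$ has exact order $p^{-1/2}$. No standard normal statistic can then lie within $o(p^{-1/2})$ of $T(\beta_0)$ with probability $1-O(1/p)$.

The randomization can be removed if a slightly conservative test is acceptable. For a small $\epsilon>0$, reject $b$ when

$$P\{|Z(b)|>z_{\delta(1-\epsilon)/2}\mid\text{data}\}\ge1-\epsilon.$$

By Markov's inequality, this test has level at most $\delta$ for every $p$.

### 2.3 Efficiency under balanced horizontal pleiotropy

To compare power, we add an assumption that is not needed for exactness. Write $\omega_j=(\sigma_{Xj},\sigma_{Yj})$, and choose units so that the $\omega_j$ lie in a known compact set $\Omega\subset(0,\infty)^2$.

**Assumption 3.** The triples $(\omega_j,\gamma_j,\alpha_j)$ are independent draws from an unknown law that does not change with $p$, and $0<E\gamma^2<\infty$. Assumptions 1 and 2 hold conditionally on all the $(\omega_j,\gamma_j)$.

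Let $O=(\omega,D)$, where $D=(\hat\gamma,\hat\Gamma-b\hat\gamma)^\top$. When $\beta_0=b$, we have $D=\vartheta+\epsilon$, with

$$\vartheta=\begin{pmatrix}\gamma\\ \alpha\end{pmatrix},\qquad \epsilon\sim N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\sigma_X^2&-b\sigma_X^2\\-b\sigma_X^2&\sigma_Y^2+b^2\sigma_X^2\end{pmatrix}.$$

Let $P$ be the law of $O$ in this case. The score for $\beta_0$ is

$$\dot\ell=E\{\sigma_Y^{-2}\gamma(\hat\Gamma-b\gamma-\alpha)\mid O\}.$$

The nuisance tangent space $\mathcal T\subset L^2(P)$, with constants included, is the closed span of the following functions, where $a$ is bounded:

- in Model S, the functions $E\{a(\omega,\gamma,|\alpha|)\mid O\}$;
- in Model N, the functions $E\{a(\omega,\gamma)\mid O\}$ and the score $\dot\ell_\tau$ for $\tau_0^2$.

The semiparametric information $I_{\rm eff}$ is the squared distance from $\dot\ell$ to $\mathcal T$ [19, Chapter 25].

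For $\xi=(t,u)^\top$, put $e_{t,u}(O)=\exp(i\xi^\top D+\xi^\top\Sigma\xi/2)$. Under $P$, its mean given $(\omega,\vartheta)$ is $e^{i(t\gamma+u\alpha)}$. The following bounded kernels therefore have mean zero under the null hypothesis, for all fixed $\omega_j$ and $\gamma_j$:

$$\text{Model S:}\quad 1_F(\omega_1)\{e_{t,u}(O_1)-e_{t,-u}(O_1)\},\tag{4}$$

$$\text{Model N:}\quad 1_F(\omega_1)\{e_{t,u}(O_1)e_{0,u'}(O_2)-e_{t,0}(O_1)e_{0,\sqrt{u^2+u'^2}}(O_2)\}.\tag{5}$$

Here $t,u,u'$ are rational and $F$ is a rectangle with rational corners. For the chosen model, list the symmetrized real and imaginary parts as $h_1,h_2,\dots$. Define $\dot h_i$ by the product rule, starting from $\dot e_{t,u}=u\,\partial_te_{t,u}$. Rescale so that $|h_i|\le1$ and $|\dot h_i|\le1+|\hat\gamma_1|+|\hat\gamma_2|$.

With $K=\lceil\log p\rceil$, the efficient pivot $Z^*(b)$ is computed as follows.

1. Set aside $\lfloor\sqrt p\rfloor$ disjoint triples of SNPs. For $i,l\le K$, let $\hat G_{il}$ and $\hat g_i$ be the averages over these triples of $4h_i(O_1,O_2)h_l(O_1,O_3)$ and $\dot h_i(O_1,O_2)$.
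2. Put $\hat c=(\hat G+K^{-1}\mathrm{Id})^{+}\hat g$ and $\hat h=\sum_i\hat c_ih_i$, where $+$ denotes the Moore–Penrose inverse.
3. Divide the other SNPs into $p'$ blocks of size $B=K^3$, discarding any remainder. For each block, set
$$d=\frac1{(B-1)\sqrt B}\sum_{j\ne j'}\hat h(O_j,O_{j'}).$$
Then $|d|\le M=\sqrt B\|\hat c\|_1$.
4. Apply the recursion of Section 2.1 to the blocks, with $p'$ in place of $p$, $n=\max(1,\lfloor p'/L^2\rfloor)$, and $\eta_k=d_k/\max(R_k,4LM)$ in (2).

If there are too few SNPs or $M=0$, set $Z^*(b)=\zeta$.

Let $\mathcal M$ be the closed span of the functions $\bar h_i(o)=2Eh_i(o,O)$. Let $\dot\ell^*$ be the projection of $\dot\ell$ on $\mathcal M$, and put $I=E(\dot\ell^*)^2$.

We call the law of $\vartheta$ *unimodal* if, for $0<\rho<1$, the law of $\rho\vartheta$ is at most $\rho^{-2}$ times that of $\vartheta$ [20]. This covers densities that are nonincreasing along rays from the origin, scale mixtures of centered normal laws, and independent centered spike-and-slab coordinates.

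**Theorem 3.** *Fix $b$ and either model. Under Assumptions 1 and 2, $Z^*(\beta_0)\sim N(0,1)$ for every $p$. If Assumption 3 also holds, then we have the following results.*

*(a) $I>0$, and $Z^*(b)\xrightarrow{D}N(v\sqrt I,1)$ when $\beta_0=b+v/\sqrt p$. For $v>0$, the one-sided test of level $\delta$ thus has limiting power*

$$\Phi(v\sqrt I-z_\delta).\tag{6}$$

*(b) In Model N, suppose that $\tau_0>0$ and that the support of $\gamma$ given $\omega$ has an accumulation point. In Model S, suppose that the law of $\vartheta$ given $\omega$ is unimodal and is not concentrated on a Lebesgue-null set. Then $I=I_{\rm eff}$, and no sequence of tests of $\beta_0=b$ with limiting size at most $\delta$ has limiting power above (6).*

*(c) In Model S, without the conditions in (b), no sequence of tests whose null rejection probability is identically $\delta$ has limiting power above (6).*

*(d) In Model S, let $\omega$ be constant, and let $\gamma$ and $\alpha$ be independent with finite variances. At $\beta_0=b$, the asymptotic variance of $\sqrt p(\hat\beta_{\rm mdIVW}-b)$ is at least $1/I$. Equality holds if and only if $\gamma$ and $\alpha$ are both centered normal, with $\alpha=0$ allowed.*

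The proof is given in Appendices C–E. Part (b) shows that exact tests are as powerful as tests that are valid only asymptotically. Part (d) shows that they strictly improve on the mdIVW estimator when, for example, some IVs are null.

### 2.4 Selection of candidate instruments

Suppose the IVs are screened by any rule applied to an independent selection dataset. Conditionally on that dataset, the selected SNPs satisfy Assumptions 1 and 2. Both pivots therefore remain exactly normal. Theorem 2 is unchanged, and Corollary 1 applies conditionally, with $p$, $\kappa$ and $V$ computed over the selected SNPs.

## 3 Discussion

Valid inference under balanced pleiotropy needs no lower bound on the effective sample size, and exactness costs no first-order power. Some restriction beyond $E\alpha_j=0$ is necessary. Mean-zero laws are dense in total variation, so under that restriction alone every alternative is a limit of null laws, and no test has power above its level [21].

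The results have limitations. Exactness relies on independent normal summary statistics with known SEs. The confidence sets need not be intervals. The power guarantees are asymptotic, their tuning constants were chosen to simplify the proofs, and we report no numerical experiments. Theorem 3 fixes the distribution of effects, so only Theorems 1–2 and Corollary 1 describe power when $\kappa\to0$. Finally, we do not know whether unimodality can be dropped from Theorem 3(b).

## Appendix A: Proof of Theorem 1

### A.1 The recursion preserves normality

Mills' inequality gives $\phi(L)/\Phi(-L)\le L+1/L\le2L$, so $|J'|\le2L\phi$ almost everywhere. Thus $\Phi-\eta J$ is a continuous distribution function with density at least $\phi/2$. It follows that $A_\eta$ is an increasing bijection of $\mathbb R$. Since $J>0$, $A_\eta(z)$ also increases with $\eta$.

Let $\eta_1,\dots,\eta_p$ be bounded by $1/(4L)$ and adapted to a filtration $(\mathcal F_k)$ that is independent of $\zeta$. Put $y_0=z$ and $y_k=A_{\eta_k}^{-1}(y_{k-1})$. By (1),

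$$\Phi(y_k)=\Phi(y_{k-1})-\eta_kJ(y_{k-1}).$$

The composition $Z$ is at most $z$ exactly when $\zeta\le y_p$. Hence

$$P(Z\le z)=E\Phi(y_p)=\Phi(z)-\sum_kE\{J(y_{k-1})E(\eta_k\mid\mathcal F_{k-1})\}.\tag{A1}$$

In particular, $Z\sim N(0,1)$ whenever the $\eta_k$ are martingale differences.

### A.2 The sign of the increments

Let $\mathcal F_k$ contain the ordering and the data for the first $k$ SNPs. Then $R_k$ is $\mathcal F_{k-1}$-measurable. The variables $x=\hat\gamma_k+\sigma_{Xk}W$ and $\hat\gamma_k-\sigma_{Xk}W$ are independent $N(\gamma_k,2\sigma_{Xk}^2)$. The second factor of $q_k(W)$ is therefore $(\beta_0-b)\gamma_k+e$, with $e$ symmetric and independent of $x$.

Let $g(x)$ be the expectation over $e$ of the truncated expression in (2). It is odd in $x$. For $x>0$, it is zero or has the sign of $(\beta_0-b)\gamma_k$. If $f$ is the density of $x$, then

$$E(\eta_k\mid\mathcal F_{k-1})=\int_0^\infty g(x)\{f(x)-f(-x)\}\,dx.$$

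The term in braces has the sign of $\gamma_k$. So the integral is nonnegative for $b\le\beta_0$ and nonpositive for $b\ge\beta_0$. Both claims follow from (A1). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Throughout, $p$ is large and $C$ may change from line to line. We use two standard bounds, each of which fails with probability at most $p^{-3}$.

- Draw $m$ values without replacement from a population with variance at most $\sigma^2$ and absolute values at most $M$. Their sum is within $C(\sigma\sqrt{mL}+ML)$ of its mean. This is Bernstein's inequality combined with [22, Theorem 4].
- A martingale started at zero, with increments bounded by $M$ and predictable variation at most $\sigma^2$, stays within $C(\sigma\sqrt L+ML)$ of zero [23].

### B.1 Approximation of the recursion

**Lemma 1.** *Let $d_1,\dots,d_p$ be fixed numbers in uniformly random order, with $\sum d_j^2=p$, $|d_j|\le2\sqrt\Lambda$ and $\Lambda L^5\le n\le p/L^2$. Let $\eta_k$ depend only on the first $k$ items, satisfy $|\eta_k|\le1/(4L)$, and vanish outside $\mathcal K=\{n+1,\dots,p-n\}$. For $k\in\mathcal K$, suppose that $|\eta_k-d_k/R_k|\le p^{-3}$ whenever $R_k^2\ge n/2$. Then (3) holds with probability at least $1-1/p$.*

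*Proof.* Assume until Step 6 that $|T|\le2\sqrt L$.

*Step 1: one update.* Let $|z|\le L-1$ and $y(\eta)=A_\eta(z)$. While $|y|<L$, differentiating (1) gives $y'=1/(1+\eta y)$. Thus $|y-z|\le4|\eta|/3<1$, and $y'=1-\eta z+O(L^2\eta^2)$. Integrating,

$$A_\eta(z)=e^{-\eta^2/2}z+\eta+O(L^2|\eta|^3).\tag{B1}$$

*Step 2: the ordering.* For $n<k\le p-n+1$, define

$$N_k=p-k+1,\quad m_k=\min(k-1,N_k),\quad \epsilon_k=\sqrt{\Lambda L/m_k}\le L^{-2},$$

$$S_k=\sum_{j<k}(d_j^2-1)=-\sum_{j\ge k}(d_j^2-1),\qquad \bar d_k=N_k^{-1}\sum_{j\ge k}d_j.$$

The values $d_j^2$ are bounded by $4\Lambda$ and have population variance at most $4\Lambda$. Bernstein's inequality therefore gives, for all these $k$,

$$|S_k|\le C\epsilon_km_k,\qquad |\bar d_k|\le C\sqrt{L/N_k},\qquad \Big|\sum_{j\notin\mathcal K}d_j\Big|\le C\sqrt{nL}.\tag{B2}$$

We work on this event. For $m\ge n$, the sum of $d_j^2$ over $j\in\mathcal K$ with $m_j\le m$ is at most $Cm$. Summing over dyadic ranges yields

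$$\sum_{j\in\mathcal K}d_j^2/m_j\le CL,\qquad \sum_{j\in\mathcal K}d_j^2/\sqrt{m_j}\le C\sqrt p.\tag{B3}$$

Also $R_k^2=N_k\{1+S_k/(k-1)\}$. Hence $R_k^2\ge n/2$ and $R_k^{-2}=N_k^{-1}+O(\epsilon_k/p)$.

*Step 3: the weights.* We have

$$\sum_{j<k}\eta_j^2=\sum_{n<j<k}\Big\{\frac1{N_j}+\frac{d_j^2-1}{N_j}+O\Big(\frac{d_j^2\epsilon_j}p\Big)\Big\}+O(p^{-2}).$$

The first sum is $\log(p/N_k)+O(n/p+1/N_k)$. The second is $O(\epsilon_k)$, by summation by parts and $|S_j|\le C\sqrt{\Lambda LN_j}$. The third is $O(\epsilon_k)$ by (B3).

Put $a_k=\exp(-\tfrac12\sum_{j<k}\eta_j^2)$ and $w_k=\sqrt p\,a_k/R_k$. Then

$$a_k=\sqrt{N_k/p}\,\{1+O(\epsilon_k+n/p)\},\qquad |w_k-1|\le C(\epsilon_k+n/p).\tag{B4}$$

*Step 4: removing the weights.* Given the first $j-1$ items, $w_j$ is fixed, and $d_j$ has mean $\bar d_j$ and variance at most $1-S_j/N_j\le2$. Multiply $(w_j-1)(d_j-\bar d_j)$ by the indicator that this variance bound and (B4) hold at $j$. These indicators are predictable, and they equal one on (B2).

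The resulting martingale has increments $O(\sqrt\Lambda)$ and predictable variation at most $C(\Lambda L^2+n^2/p)\le Cn$. In addition,

$$\sum_{j\in\mathcal K}|w_j-1||\bar d_j|\le C(\sqrt\Lambda L^2+n\sqrt{L/p})\le C\sqrt{nL}.$$

Freedman's inequality now gives

$$\max_{k\in\mathcal K}\Big|\sum_{j=k}^{p-n}(w_j-1)d_j\Big|\le C\sqrt{nL}.\tag{B5}$$

*Step 5: composing the updates.* We may assume $|\zeta|\le3\sqrt L$. Let $z_{p-n+1}=\zeta$ and $z_k=A_{\eta_k}(z_{k+1})$. If $|z_j|\le L-1$ for all $j>k$, then (B1) gives

$$a_kz_k=a_{p-n+1}\zeta+\sum_{j=k}^{p-n}a_j\eta_j+O\Big(L^2\sum_{j\in\mathcal K}a_j|\eta_j|^3\Big).$$

By (B3) and (B4), the remainder is $O(L^3\sqrt{\Lambda/p})=O(\sqrt{nL/p})$. Using (B5),

$$a_kz_k=p^{-1/2}\sum_{j=k}^{p-n}d_j+O(\sqrt{nL/p}).$$

By (B2) and (B4), this implies $|z_k|\le C\sqrt L\le L-1$. The last display therefore holds for every $k\in\mathcal K$ by downward induction. At $k=n+1$, it gives $Z=T+O(\sqrt{nL/p})$. The excluded events have total probability at most $1/p$.

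*Step 6: large $|T|$.* By symmetry, suppose $T>2\sqrt L$. Before drawing the order, reverse the signs of positive $d_j$ one at a time until the new statistic $T'$ lies in $[1.5\sqrt L,2\sqrt L]$. This is possible because each reversal changes it by at most $4\sqrt{\Lambda/p}$. The $R_k$ are unchanged.

Put $\eta_k'=-|\eta_k|$ for reversed items and $\eta_k'=\eta_k$ otherwise. The new sequence satisfies the hypotheses of the lemma, and $\eta_k'\le\eta_k$. Monotonicity and Step 5 give $Z\ge Z'\ge\sqrt L$. ∎

### B.2 Proof of Theorem 2

Rescale the $q_j$ so that $\sum d_j^2=p$. Then $|q_j(w)|\le\sqrt\Lambda(1+w^2)$ and $|d_j|\le2\sqrt\Lambda$. If $R_k^2\ge n/2$, then $|q_k(W)|/R_k\le\sqrt2L^{-5/2}(1+W^2)$.

The truncation in (2) thus acts only when $1+W^2>L^{3/2}/6$, and it changes the expectation by less than $p^{-3}$. Lemma 1 applies. ∎

### B.3 Proof of Corollary 1

Put $\Delta=\beta_0-b$, $\mu_j=\gamma_j/\sigma_{Yj}$, $s_j=\sigma_{Xj}/\sigma_{Yj}$ and $e_j=\alpha_j/\sigma_{Yj}+\varepsilon_j'$. Then

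$$d_j=\Delta\mu_j^2+(\mu_j+s_j\varepsilon_j)e_j+(\beta_0-2b)\mu_js_j\varepsilon_j-bs_j^2(\varepsilon_j^2-1).$$

The four terms are orthogonal. With $H_j=1+k_j+\Delta^2(1+k_j)^2$, we obtain $Ed_j^2\asymp H_j$, $Ed_j^4\le CH_j^2$ and $\max H_j\le Cp^{2a-1}\sum H_j$. Chebyshev's inequality gives $\sum d_j^2/\sum Ed_j^2\xrightarrow{P}1$.

With probability $1-O(1/p)$, all $|\varepsilon_j|$ and $|e_j|$ are at most $C\sqrt L$. In that case $q_j(w)^2\le CL^2H_j(1+w^2)^2$. Hence $\Lambda\le Cp^{2a}L^2$ with probability $1-O(p^{2a-1})$, and Theorem 2 applies.

Next, $\theta_2\asymp p\kappa$, and

$$\theta_2^{-2}\sum_j(1+k_j)^2\le C(\psi^{-2}+p^{a-1}+p^{a-1/2}\psi^{-1})\to0.$$

This gives $\hat\theta_2/\theta_2\xrightarrow{P}1$ and $\sum_j\{d_j(b)-d_j(\beta_0)\}^2=\Delta^2o_p(\theta_2^2)$. By the triangle inequality,

$$T(b)=\frac{\{1+o_p(1)\}(\hat\beta_{\rm dIVW}-b)}{\sqrt V+o_p(\sqrt V+|\Delta|)}.$$

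Here $V\asymp(1+\kappa)/(p\kappa^2)\to0$ and $\hat\beta_{\rm dIVW}-\beta_0=O_p(\sqrt V)$. Also $\hat\beta_{\rm mdIVW}-\hat\beta_{\rm dIVW}=O_p(V)$ [1, Section 2.1].

Along subsequences on which $\Delta/\sqrt V$ is bounded, $T(b)$ and $(\hat\beta_{\rm mdIVW}-b)/\sqrt V$ differ by $o_p(1)$. Along those on which it diverges, both diverge with the same sign. ∎

## Appendix C: Exactness of $Z^*$ and proof of Theorem 3(a)

Let $\beta_0=b$. Given the pilot triples and the ordering, the block statistics are independent and have mean zero. The divisor $\max(R_k,4LM)$ is predictable, so (A1) gives exactness.

The model with $\vartheta$ observed is differentiable in quadratic mean because $E\gamma^2<\infty$. This property passes to $O$, with score $\dot\ell$ [19, Section 25.5.2]. For general $\beta_0$,

$$E(e_{t,u}\mid\omega,\vartheta)=\exp[i\{t\gamma+u\alpha+u(\beta_0-b)\gamma\}].$$

Differentiating at $\beta_0=b$ shows that $g_i=E\dot h_i=E(\bar h_i\dot\ell)$. Also $G_{il}=E\hat G_{il}=E(\bar h_i\bar h_l)$.

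For (4) with $F\supset\Omega$, the derivative is $2iuE(\gamma e^{it\gamma}\cos u\alpha)$. This is not identically zero, so $I>0$ in Model S. Each kernel (4) is a difference of two kernels (5) with $u'=0$, so $I>0$ in Model N as well.

Let $\|\cdot\|$ denote the $L^2(P)$ norm. The vector $c=(G+K^{-1}\mathrm{Id})^{-1}g$ minimizes

$$\Big\|\dot\ell^*-\sum_{i\le K}c_i\bar h_i\Big\|^2+|c|^2/K.$$

Comparison with fixed finite linear combinations shows that the minimum tends to zero. In particular, $\|c\|_1=O(K)$.

Every entry of $\hat G$ and $\hat g$ has variance $O(p^{-1/2})$, and the inverse above has operator norm at most $K$. Thus $\|\hat c-c\|_1=O_p(K^3p^{-1/4})$. Consequently,

$$\Big\|\sum_i\hat c_i\bar h_i-\dot\ell^*\Big\|\xrightarrow{P}0,\qquad \|\hat c\|_1=O_p(K),\qquad M=O_p(K^{5/2}).$$

Condition on the pilot triples. By the Hoeffding decomposition, each block statistic equals $B^{-1/2}\sum_j\sum_i\hat c_i\bar h_i(O_j)$ plus a centered remainder. The remainder has variance at most $2\|\hat c\|_1^2/(B-1)=o_p(1)$.

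The blocks are independent, $Bp'/p\to1$, and $M^2/p'\xrightarrow{P}0$. Chebyshev's inequality gives $\sum d_k^2/p'\xrightarrow{P}I$ and

$$\frac{\sum d_k}{(\sum d_k^2)^{1/2}}=\frac1{\sqrt{pI}}\sum_{j=1}^p\dot\ell^*(O_j)+o_p(1).$$

Rescale the block statistics and apply Lemma 1 with $\Lambda=p'M^2/\sum d_k^2=O_p(K^5)$. Its condition on $\eta_k$ holds because, after rescaling, $R_k^2\ge n/2$ implies $R_k\ge4LM$. So $Z^*(b)$ has the same expansion.

Since $E(\dot\ell^*\dot\ell)=I$, Le Cam's third lemma proves (a). ∎

## Appendix D: Proof of Theorem 3(b) and (c)

Differentiating $Eh_i=0$ along null submodels shows that $\mathcal T\subset\mathcal M^\perp$. The main task is the reverse inclusion, which gives $I=I_{\rm eff}$. For $f\in L^2(P)$, write $\tilde f_\omega(t,u)=E(fe_{t,u}\mid\omega)$. This is continuous in $(t,u)$.

### D.1 A density lemma

Fix $\omega$, let $P$ denote the conditional law of $D$, and write $|y|_\Sigma^2=y^\top\Sigma^{-1}y$. The density of $D$ is at least $c\exp\{-(|y|_\Sigma+C)^2/2\}$. By the Cauchy–Schwarz inequality, every $m\in L^2(P)$ satisfies

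$$\int|m(y)|e^{-a|y|_\Sigma^2}dy<\infty\qquad\text{for all }a>1/4.\tag{D1}$$

Hence $m^\circ(x)=Em(x+\epsilon)$ is finite and real analytic on $\mathbb R^2$.

**Lemma 2.** *Let $f,m\in L^2(P)$. Suppose $\tilde f$ is even and $m^\circ$ is odd in the second coordinate. If $m$ is bounded or $\vartheta$ is unimodal, then $E(fm)=0$.*

*Proof.* Let $0<\rho<1$, $\bar\rho=\sqrt{1-\rho^2}$, and let $W\sim N(0,\Sigma)$ be independent of $D$. For $r$ above the largest eigenvalue of $\Sigma$, put $\Sigma_r=r\,\mathrm{Id}-\Sigma$ and $k_r(x)=\exp(-x^\top\Sigma_r^{-1}x/2)$. Define

$$m_{\rho,r}(x)=E\{m(\rho x+\bar\rho W)\,k_r(\bar\rho x-\rho W)\}.$$

When $x$ is replaced by $x+\epsilon$, the two arguments become independent $N(\rho x,\Sigma)$ and $N(\bar\rho x,\Sigma)$ variables. Thus

$$m_{\rho,r}^\circ(x)=c\,m^\circ(\rho x)\exp\{-\bar\rho^2|x|^2/(2r)\},$$

which is odd in the second coordinate. A change of variables also gives

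$$m_{\rho,r}(x)=c'\bar\rho^{-2}\int m(y)e^{-Q_\rho(x,y)}dy,\qquad Q_\rho(x,y)=\frac{|y-\rho x|_\Sigma^2+|x-\rho y|_{\Sigma_r}^2}{2(1-\rho^2)}.$$

The quadratic form $Q_\rho$ is positive definite on $\mathbb R^4$.

*Small $\rho$.* For fixed $r$ and small $\rho$, we have $Q_\rho\ge|y|_\Sigma^2/3+c|x|^2$. By (D1), $m_{\rho,r}$ is then a Schwartz function. Fourier inversion gives

$$E(fm_{\rho,r})=(2\pi)^{-2}\int\Big\{\int m_{\rho,r}^\circ(x)e^{-i\xi^\top x}dx\Big\}\tilde f(\xi)\,d\xi.$$

The integral converges absolutely, because the Gaussian factors in its two terms cancel. The integrand is odd in the second coordinate of $\xi$, so the integral is zero.

*Continuation in $\rho$.* The variable $\rho D+\bar\rho W$ has the law of $\rho\vartheta+\epsilon$. Under unimodality,

$$Em(\rho D+\bar\rho W)^2\le\rho^{-2}Em(D)^2.\tag{D2}$$

The left side is also finite when $m$ is bounded.

Fix $\rho_0\in(0,1)$. For complex $\rho$ near $\rho_0$, positive definiteness gives $\operatorname{Re}Q_\rho\ge\tfrac45Q_{\rho_0}$. The integrand of

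$$\iint f(x)m(y)e^{-Q_\rho(x,y)}\,dy\,P(dx)$$

is therefore dominated by a function whose integral is a constant multiple of

$$E\{|f(D)|\,|m(\rho_0D+\bar\rho_0W)|\,e^{|W|_\Sigma^2/10}\}.$$

This is finite by the Cauchy–Schwarz inequality and the independence of $D$ and $W$. So $E(fm_{\rho,r})$ is real analytic in $\rho\in(0,1)$, and it vanishes throughout that interval.

*Passage to the limit.* Letting $r\to\infty$, dominated convergence gives $E\{f(D)m(\rho D+\bar\rho W)\}=0$. It remains to show that $m(\rho D+\bar\rho W)\to m(D)$ in $L^2$ as $\rho\to1$.

This is immediate for bounded continuous $m$, and it extends by approximation in $L^2(P)$. Under unimodality, (D2) controls the approximation error. For bounded $m$, the error is controlled because the law of $\rho\vartheta+\epsilon$ converges to $P$ in total variation. ∎

### D.2 The tangent space in Model S

Let $f\perp\mathcal M$. By (4) and continuity, $\tilde f_\omega$ is even in $u$ for almost every $\omega$.

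Let $m\perp\mathcal T$, so that $E(m\mid\omega,\gamma,|\alpha|)=0$. By symmetry,

$$m_\omega^\circ(\gamma,\alpha)+m_\omega^\circ(\gamma,-\alpha)=0$$

almost surely. For almost every $\omega$, this analytic function vanishes on a set of positive Lebesgue measure, and hence everywhere. Lemma 2 gives $E(fm\mid\omega)=0$. Thus $f\perp\mathcal T^\perp$, that is, $f\in\mathcal T$.

### D.3 The tangent space in Model N

Let $f\perp\mathcal M$. Subtracting a constant, assume $Ef=0$. Put

$$\chi_\omega(t)=E(e^{it\gamma}\mid\omega),\qquad \nu(u)=e^{\tau_0^2u^2/2}E(fe_{0,u}).$$

Orthogonality means that $E[\{f(O_1)+f(O_2)\}h]=0$ for every kernel $h$ in (5). By continuity, for almost every $\omega$ and all $t,u,u'$,

$$e^{\tau_0^2u^2/2}\tilde f_\omega(t,u)-\tilde f_\omega(t,0)=\chi_\omega(t)\{\nu(\sqrt{u^2+u'^2})-\nu(u')\}.\tag{D3}$$

Setting $t=0$ and averaging over $\omega$ gives $\nu(u)+\nu(u')=\nu(\sqrt{u^2+u'^2})$. Since $\nu$ is continuous and $\nu(-u)=\overline{\nu(u)}$, we have $\nu(u)=cu^2$ with $c$ real.

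The transform of $\dot\ell_\tau$ is $-\tfrac12u^2e^{-\tau_0^2u^2/2}\chi_\omega(t)$. By (D3), the function $f_0=f+2c\dot\ell_\tau$ therefore has the property that $e^{\tau_0^2u^2/2}\tilde f_{0,\omega}(t,u)$ does not depend on $u$.

Let $s^2=\Sigma_{22}+\tau_0^2$ and $U=D_1-\Sigma_{12}D_2/s^2$. Given $\omega$, the variable $D_2\sim N(0,s^2)$ is independent of $(\gamma,U)$. In these coordinates, the property reads

$$E(f_0e^{itU+iuD_2}\mid\omega)=e^{-s^2u^2/2}E(f_0e^{itU}\mid\omega).$$

By uniqueness of Fourier transforms, $f_0=E(f_0\mid\omega,U)$.

The functions $E\{a(\omega,\gamma)\mid O\}$ depend only on $(\omega,U)$, and we claim that they are dense among square-integrable functions of $(\omega,U)$. If $g$ is orthogonal to all of them, then $E(g\mid\omega,\gamma)=0$. Since $U$ is conditionally normal with mean $\gamma$, this expectation is analytic in $\gamma$, as in (D1). It vanishes on a set with an accumulation point, and hence everywhere. Completeness of the normal location family gives $g=0$.

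Thus $f_0$, and hence $f$, belongs to $\mathcal T$.

### D.4 The power bounds

Let $\pi_p\in[0,1]$ be a test and let $f\in L^2(P)$ have mean zero. Let $\mathcal L_1$ be the likelihood ratio of the alternative $\beta_0=b+v/\sqrt p$ to $P^{\otimes p}$. Let $\mathcal L_0$ be either the likelihood ratio at distance $v/\sqrt p$ along a null submodel with score $f$, or the possibly signed product $\prod_j\{1+vf(O_j)/\sqrt p\}$.

In both cases, $(\mathcal L_1,\mathcal L_0)$ converges in law to the likelihood ratios of two Gaussian shifts at distance $v\|\dot\ell-f\|$ from each other. Both sequences are uniformly integrable: likelihood ratios by contiguity, and the product because it is bounded in $L^2$. For $k>0$,

$$E(\pi_p\mathcal L_1)\le kE(\pi_p\mathcal L_0)+E(\mathcal L_1-k\mathcal L_0)_+.$$

Pass to the limit and choose the Neyman–Pearson value of $k$. If $\limsup E(\pi_p\mathcal L_0)\le\delta$, we obtain

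$$\limsup E(\pi_p\mathcal L_1)\le\Phi(v\|\dot\ell-f\|-z_\delta).\tag{D4}$$

For (b), Sections D.2 and D.3 show that $\dot\ell-\dot\ell^*$ is an $L^2$ limit of scores of null submodels. Apply (D4) to these scores and take the limit.

For (c), take $f=\dot\ell-\dot\ell^*$ and the signed measure $Q=(1+vf/\sqrt p)P$, which has total mass one. Suppose a bounded function $m$ has mean zero under every null law for one SNP. Two-point symmetric laws for $\alpha$ show that $m_\omega^\circ$ is odd in its second coordinate. By the bounded case of Lemma 2, $\int m\,dQ=0$.

Now $\pi_p-\delta$ integrates to zero under every product of null laws, and in Model S the factors can be chosen separately. Integrating out all coordinates but one leaves a bounded function of the kind just considered. We may therefore replace the factors by $Q$ one at a time, keeping the integral zero. Hence $\int\pi_p\,dQ^{\otimes p}=\delta$, and (D4) gives (6). ∎

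## Appendix E: Proof of Theorem 3(d)

Let $d=D_1D_2-\Sigma_{12}$. By the central limit theorem, the dIVW estimator has asymptotic variance $Ed^2/(E\gamma^2)^2$. So does the mdIVW estimator, whose correction is $O_p(1/p)$.

As $t,u\to0$,

$$-\frac{e_{t,u}-e_{t,-u}-e_{-t,u}+e_{-t,-u}}{4tu}\to d.$$

The left side is bounded by $C(1+|D_1D_2|)\in L^2(P)$, so $d\in\mathcal M$. Its inner product with $\dot\ell$ is $E\{\gamma\sin(t\gamma)\cos(u\alpha)\}/t$, which tends to $E\gamma^2$.

Hence $E(d\dot\ell^*)=E\gamma^2$, and the Cauchy–Schwarz inequality gives the variance bound. Equality holds exactly when $d-c\dot\ell\perp\mathcal M$ for some $c>0$.

Let $\chi_1$ and $\chi_2$ be the characteristic functions of $\gamma$ and $\alpha$. For small $t\ne0$, put $\lambda_i(t)=-\chi_i'(t)/\{t\chi_i(t)\}$. Completing the square gives

$$E(de_{t,u}\mid\vartheta)=e^{i\xi^\top\vartheta}\{\gamma+i(\Sigma\xi)_1\}\{\alpha+i(\Sigma\xi)_2\}.$$

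Also $E(\dot\ell e_{t,u})=-tu\lambda_1(t)\chi_1(t)\chi_2(u)$. Comparing the parts that are odd in $u$, orthogonality implies that for small nonzero $t$ and $u$,

$$\{\lambda_1(t)+\Sigma_{11}\}\{\lambda_2(u)+\Sigma_{22}\}+\Sigma_{12}^2=c\lambda_1(t).\tag{E1}$$

The first factor cannot vanish, since that would give $\Sigma_{12}^2=-c\Sigma_{11}<0$. So $\lambda_2$ is constant and equals $E\alpha^2$. Then

$$\lambda_1(t)(c-\lambda_2-\Sigma_{22})=\Sigma_{11}(\lambda_2+\Sigma_{22})+\Sigma_{12}^2>0,$$

so $\lambda_1$ is also constant. Both characteristic functions agree with centered normal ones near zero, which determines the two laws.

Conversely, for centered normal laws, (E1) holds for all $t$ and $u$ with a suitable $c>0$. This gives the required orthogonality. ∎
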